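# How Much Invariance Can a Rotation Create? The Exact Phase Diagram of the Tri-Space Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Tri-Space decomposition of Wang et al. (2026) labels each latent coordinate as domain-invariant, spurious invariant or domain-variant. Rotating the latent space loses no information and preserves the class of linear classifiers, but it can change these labels. We ask which decompositions a rotation can produce. For Gaussian domains with random covariance shifts of equal trace, two explicit inequalities give the complete answer in high dimension. In dimension $d$, a rotation can remove every domain-variant feature with high probability if there are at most $d/2+1$ sources, and almost surely cannot if there are more. Past that point, each new source lowers the largest possible number of spurious invariant features by two. Underlying this is an exact threshold in matrix theory: $\lfloor d/2\rfloor$ independent traceless Gaussian symmetric matrices can be given zero diagonals by one orthogonal conjugation, and no larger number can. The proof includes a general contiguity criterion that needs only a second moment.

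**Keywords:** Domain generalization, Tri-Space decomposition, Spurious invariance, Simultaneous hollowization, Contiguity

## 1. Introduction

Domain generalization seeks predictors that work beyond the domains seen in training. Two common strategies are to learn features whose distributions agree across the sources, and to create more sources. Wang et al. (2026) analyze both by splitting the latent coordinates into three sets. Coordinates in $\Gamma$ have the same law in all domains. Those in $\Phi$ have the same law in the sources only. Those in $\Xi$ differ among the sources. In their analysis, alignment removes $\Xi$ and augmentation shrinks $\Phi$.

This decomposition is unique once a basis is fixed. However, the classifier begins with a fully connected layer, which can absorb any rotation of the latent space. We therefore ask: **as the latent space is rotated, which triples $(|\Gamma|,|\Phi|,|\Xi|)$ occur?**

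For Gaussian domains, each invariant coordinate imposes quadratic equations on the rotation. Counting equations gives a necessary condition, but real quadratic systems often have no solution even when they are underdetermined. We prove that for random shifts the count is exact, down to the last equation. Our contributions are these:

- We determine the attainable triples, including those on the boundary of the feasible region.
- We find the largest possible number of spurious invariant features for every number of sources.
- We obtain the exact threshold for simultaneously zeroing the diagonals of random symmetric matrices.
- We show that analyticity of a second moment implies contiguity in Gaussian space.

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 answers the question. Section 5 states the matrix theorem and its three ingredients, and Section 6 concludes. All proofs are in the appendices.

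## 2. Related Work

### 2.1 Invariant Features and Reparametrization

Ahuja et al. (2023) use coordinatewise invariance to identify stable latent variables under structured interventions. Sevetlidis (2026) and Karasan (2026) show that measurements of a representation can change while the predictor stays fixed. We determine the full range of such changes for the Tri-Space decomposition under rotations.

### 2.2 Hollow Matrices and Quadratic Systems

A matrix is *hollow* if its diagonal is zero. Every real traceless matrix is orthogonally similar to a hollow one (Fillmore, 1969). Damm and Faßbender (2019) treat two matrices at once, except for two diagonal entries of the second. We treat $d/2$ matrices, at the price of assuming that they are random.

For random quadratic forms, the closest results concern a single common zero. Barvinok and Rudelson (2021) obtain one for up to $c\sqrt d$ forms. Subag (2023) reaches the optimal number $d-1$ by a Kac–Rice second moment on the sphere. We need many mutually orthogonal zeros. If these are chosen one at a time, the $k$-th has only $d-k$ degrees of freedom, so with $m$ forms the process stops near $k=d-m$. We show that the true limit is $2(d-m)-1$, or a full basis if that number is at least $d-1$.

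### 2.3 Contiguity

A bounded second moment usually gives existence only with positive probability. The standard remedy is small subgraph conditioning (Robinson and Wormald, 1992; Janson, 1995), adapted to a dense model by Abbe et al. (2021). It requires identifying the statistics that cause the variance. Our criterion avoids that step. Its proof restricts Gaussian polynomials to random circles, a device used by Kane (2011).

## 3. Preliminaries

### 3.1 Notations and Setup

| Notation | Description |
|---|---|
| $S$, $T$ | Finite sets of source and target domains |
| $p$, $q$ | $p=\lvert S\rvert-1\ge1$ and $q=\lvert T\rvert\ge1$ |
| $V$ | Traceless symmetric $d\times d$ matrices, with the Frobenius inner product |
| $N$ | $\dim V=(d-1)(d+2)/2$ |
| $\nu(i)$ | $\sum_{j\le i}(d-j)$, the dimension of the set of orthonormal $i$-frames |

We write $[n]=\{1,\dots,n\}$. The letters $C$ and $c_*$ denote absolute constants, and $C$ may change between lines. Limits are taken as $d\to\infty$, and all other parameters may depend on $d$.

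**Assumption 1** *Domain $s\in S\cup T$ has latent law $D_s=\mathcal N(0,I+\epsilon G_s)$, where the $G_s$ are independent standard Gaussian elements of $V$. The scale $\epsilon>0$ makes all covariances positive definite and may depend on the $G_s$.*

**Remark.** Equal traces mean that all domains have the same total variance. Without this, no rotation could make every coordinate invariant.

### 3.2 Tri-Space Decomposition in a Rotated Basis

**Definition 1** *Let $U\in SO(d)$ have columns $u_j$. Put $j\in\Gamma(U)$ if $\langle u_j,z\rangle$ has the same law in all domains. Put $j\in\Xi(U)$ if its law differs between two sources. Put $j\in\Phi(U)$ otherwise. A triple is* attainable *if it equals $(|\Gamma(U)|,|\Phi(U)|,|\Xi(U)|)$ for some $U$.*

For $U=I$, these are Definitions 1–3 of Wang et al. (2026).

## 4. Main Results

### 4.1 Attainable Decompositions

**Theorem 1** *Under Assumption 1, fix nonnegative integers with $n_\Gamma+n_\Phi+n_\Xi=d$. Put $g=\min(n_\Gamma,d-1)$ and $k=\min(n_\Gamma+n_\Phi,d-1)$. If $n_\Xi\ne1$, $n_\Gamma\neq d-1$, and*
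$$(p+q)g\le\nu(g),\qquad pk+qg\le\nu(k),\tag{1}$$
*then $(n_\Gamma,n_\Phi,n_\Xi)$ is attainable with probability $1-o(1)$, uniformly in the triple and in $p,q$. Otherwise it is attainable with probability zero.*

Appendix A proves this theorem and the two corollaries below.

### 4.2 Consequences for Diversity and Invariance

Wang et al. (2026) show that adding sources cannot enlarge $\Phi$. We can now say how fast its worst case shrinks.

**Corollary 1** *With probability $1-o(1)$,*
$$\max_U|\Phi(U)|=\begin{cases}d,&|S|\le d/2+1,\\ 2(d-|S|)+1,&d/2+1<|S|\le d,\\ 0,&|S|>d.\end{cases}$$

**Corollary 2** *Let $|S|+|T|\le d/2+1$ and $\epsilon=1/(2\max_s\|G_s\|_{\rm op})$, and fix a target $t$. With probability $1-o(1)$, some basis has $\Phi=\Xi=\varnothing$. Yet there are a halfspace labeling, common to all domains, and a halfspace classifier whose error is $1/2+o(1)$ in every source and $2/3+o(1)$ in $t$.*

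**Conclusion 1** *In this model:*

1. *The first $d/2+1$ sources do not reduce the worst case of spurious invariance at all. Exactly $d+1$ sources are needed to exclude it in every basis.*
2. *The gap between source and target risk cannot be bounded by terms that vanish when $\Phi=\Xi=\varnothing$. A bound of the kind in Theorem 2 of Wang et al. (2026) therefore needs a further hypothesis, for example on the dependence between coordinates.*

## 5. Theoretical Extensions

### 5.1 Simultaneous Hollowization

A *profile* consists of integers $0\le g\le k\le d-1$, with $k\ge1$, and integers
$$m_1=\dots=m_g\ \ge\ m_{g+1}=\dots=m_k\ \ge1,\qquad m_j=0\quad(j>k).$$
Put $m=m_1$, $\mu(i)=m_1+\dots+m_i$, and $k_l=\#\{j:m_j\ge l\}\in\{g,k\}$ for $l\le m$. The profile is *admissible* if $\mu(i)\le\nu(i)$ for all $i\le d$. By concavity it suffices to check $i=g$ and $i=k$. These are Landau's (1953) inequalities for tournament scores. They force $m\le d-1$.

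**Theorem 2** *Let $A_1,\dots,A_m$ be independent standard Gaussian elements of $V$, and consider the equations*
$$(U^\top A_lU)_{jj}=0\qquad(l\le m,\ j\le k_l).\tag{2}$$
*If the profile is not admissible, they almost surely have no solution in $SO(d)$. If it is admissible, they have a solution with probability $1-o(1)$, uniformly in the profile. The solution can be chosen with $(U^\top A_lU)_{jj}\ne0$ whenever $j>k_l$ and $k_l\le d-2$.*

*In particular, $A_1,\dots,A_m$ can be made hollow simultaneously with probability $1-o(1)$ if $m\le d/2$, and with probability zero if $m>d/2$.*

Appendix B derives this from the next three theorems. We plant an approximate solution, correct it to an exact one, and transfer the conclusion to the unplanted model.

### 5.2 Contiguity from an Analytic Second Moment

Let $X,Y$ be independent standard Gaussian vectors, of any dimension depending on $d$. Let $L_d\ge0$ be square integrable with $\mathbb EL_d(X)=1$, and define
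$$\Psi_d(\varrho)=\mathbb E\big[L_d(X)\,L_d(\varrho X+\sqrt{1-\varrho^2}\,Y)\big].$$

**Theorem 3** *Suppose that $\sup_{[0,1]}|\Psi_d-\tilde\Psi_d|\to0$, where the $\tilde\Psi_d$ are holomorphic and uniformly bounded on a fixed disc $|\varrho|<R$ with $R>1$. Then for any events $E_d$, $\mathbb E[L_d1_{E_d}]\to0$ implies $\Pr(E_d)\to0$.*

This is proved in Appendix C.

### 5.3 The Planted Model

Fix an admissible profile, and put
$$\Lambda=\log^3d,\qquad \eta^2=2e^{-\Lambda},\qquad t_l=k_l/N,\qquad \alpha_l=\frac{1-\eta^2}{1-t_l}.$$
Let $\mathsf P_{U,l}$ be the orthogonal projection of $V$ onto the span of $u_ju_j^\top-I/d$, $j\le k_l$. This span has dimension $k_l$.

**Definition 2** *In the planted model, $U$ is uniform on $SO(d)$. Given $U$, the $A_l$ are independent centered Gaussians in $V$ with covariances $I+\alpha_l(t_lI-\mathsf P_{U,l})$.*

The variance is $\eta^2$ in the constrained directions. It is slightly inflated elsewhere, so that the total variance does not reveal the planting.

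**Theorem 4** *The density $L_d$ of the planted law of $(A_l)$ relative to the standard Gaussian law satisfies the hypothesis of Theorem 3.*

Appendix D contains the argument.

### 5.4 Conditioning of the Equations

Regard $\mathbb R^{m_j}$ as the span of the first $m_j$ coordinates of $\mathbb R^m$.

**Theorem 5** *For an admissible profile, let $a_{ij}$, $1\le i<j\le d$, be independent standard Gaussian vectors in $\mathbb R^m$. With probability $1-O(1/d)$,*
$$\sum_{i<j}\langle a_{ij},y_i-y_j\rangle^2\ge e^{-C\log^2d}\sum_j|y_j|^2\qquad\text{for all }y\in\textstyle\prod_j\mathbb R^{m_j}.$$

See Appendix E. The theorem covers the critical case, where the linear map is square.

## 6. Conclusion

The sizes of the three subspaces depend strongly on the basis. For random covariance shifts, only the trace identity and the counting inequalities (1) restrict them. Coordinatewise invariance in a learned basis is therefore weak evidence of shared structure when there are few domains relative to the dimension.

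The result has three limitations:

- **Model.** We treat isotropic Gaussian covariance shifts with equal means and traces.
- **Asymptotics.** Theorem 1 concerns each prescribed triple, and gives no rate for the $o(1)$ term.
- **Computation.** We prove that the rotations exist, but give no efficient way to find them.

## Appendix A. Proof of Theorem 1 and Its Corollaries

Number the domains with the sources first, and put
$$A_l=\frac{G_1+\dots+G_l-lG_{l+1}}{\sqrt{l(l+1)}},\qquad l\le p+q.$$
These are independent standard Gaussians in $V$. Coordinate $j$ lies in $\Gamma\cup\Phi$ exactly when $u_j^\top A_lu_j=0$ for all $l\le p$. It lies in $\Gamma$ exactly when this holds for all $l\le p+q$.

A traceless matrix cannot have exactly one nonzero diagonal entry. This excludes $n_\Xi=1$ and $n_\Gamma=d-1$. If $k=0$, the identity works almost surely. Otherwise apply Theorem 2 with $m_j=p+q$ for $j\le g$ and $m_j=p$ for $g<j\le k$. Admissibility is exactly (1), and the nonvanishing clause gives the exact triple. When $g=0$, we also use that $A_{p+1}$ is independent of $A_1,\dots,A_p$, so its diagonal entries in the chosen basis are almost surely nonzero. ∎

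**Corollary 1.** For $k\ge1$, the condition $pk\le\nu(k)$ is equivalent to $k\le2(d-|S|)+1$. It is necessary for every triple, and it is all of (1) when $n_\Gamma=0$. It allows $k=d-1$ exactly when $|S|\le d/2+1$. ∎

**Corollary 2.** The triple $(d,0,0)$ satisfies (1). Let $u,u'$ be unit eigenvectors for the largest and smallest eigenvalues of $G_t$. Label by the sign of $\langle u'+u,z\rangle$ and predict by the sign of $\langle u'-u,z\rangle$. An error occurs exactly when $|\langle u,z\rangle|>|\langle u',z\rangle|$.

With high probability, the extreme eigenvalues of every $G_s$ are $\pm(1+o(1))\sqrt{2d}$. So the covariance of these two coordinates tends to $\operatorname{diag}(3/2,1/2)$ in $t$. By independence, it tends to $I$ uniformly over the sources. The errors tend to $\frac2\pi\arctan\sqrt3=\frac23$ and $\frac12$. ∎

## Appendix B. Proof of Theorem 2

Suppose $\mu(i)>\nu(i)$ for some $i$, which we may take to be at most $k$. For a fixed orthonormal $i$-frame, the equations (2) with $j\le i$ are $\mu(i)$ independent linear conditions on $(A_l)$. The pairs consisting of a frame and a compatible tuple thus form a manifold of dimension $mN-\mu(i)+\nu(i)<mN$. Its projection to $V^m$ has measure zero.

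Now take any sequence of admissible profiles. By Theorems 3 and 4, it suffices to prove the conclusion in the planted model. By conjugation invariance we may assume that the planted rotation is $I$. For antisymmetric $X$, let
$$\mathcal F(X)=\big((e^{-X}A_le^X)_{jj}\big)_{l\le m,\ j\le k_l}.$$
With $a_{ij}=((A_l)_{ij})_{l\le m}$, differentiation gives
$$\langle y,D\mathcal F(0)X\rangle=2\sum_{i<j}X_{ij}\langle a_{ij},y_j-y_i\rangle.$$
The entries $(A_l)_{ij}$, $i<j$, are independent Gaussians of variance $(1+\alpha_lt_l)/2\in[1/2,1]$. After rescaling the coordinates of $y$, Theorem 5 gives a right inverse $\mathcal R$ of $D\mathcal F(0)$ of norm at most $e^{C\log^2d}$.

With high probability, $|\mathcal F(0)|\le d^2\eta$, and the second derivative of $\mathcal F$ is at most $d^C$ on the unit ball. Since $\eta e^{C\log^2d}\to0$ for every $C$, the map $b\mapsto b-\mathcal F(\mathcal Rb)$ is a contraction of the ball of radius $2d^2\eta$. Its fixed point gives $\mathcal F(X)=0$ with $\|X\|_F\le\sqrt\eta$.

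Finally, let $j>k_l$ with $k_l\le d-2$, and choose another index $j'>k_l$. Then $\operatorname{diag}(e_j-e_{j'})\in\ker\mathsf P_{I,l}$, so $(A_l)_{jj}$ has variance at least $1/2$. With high probability all such entries exceed $d^{-3}$ in absolute value. They therefore stay nonzero after conjugation by $e^X$. ∎

## Appendix C. Proof of Theorem 3

It suffices to prove the claim along a further subsequence of any subsequence.

**(1) Decay of the Hermite expansion.** We have $\Psi_d(\varrho)=\sum_i\beta_{d,i}\varrho^i$, where $\beta_{d,i}$ is the squared norm of the degree-$i$ Hermite component of $L_d$. By Montel's theorem we may assume that $\tilde\Psi_d\to\sum_i\beta_i\varrho^i$ on $|\varrho|<R$. The $\Psi_d$ are bounded on the unit disc by $\Psi_d(1)=O(1)$, so Vitali's theorem gives $\beta_{d,i}\to\beta_i$. Also $\Psi_d(1)\to\sum_i\beta_i$. Hence, for a fixed $R'\in(1,R)$,
$$\lim_d\sum_{i>n}\beta_{d,i}=\sum_{i>n}\beta_i=O(R'^{-n}).\tag{3}$$

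**(2) Restriction to a circle.** Put $f_d(a)=L_d(X\cos a+Y\sin a)$, and let $\langle\cdot\rangle$ denote the average over $a\in[0,2\pi]$. A polynomial of degree $n$ restricts to a trigonometric polynomial of degree at most $n$. Thus
$$\mathbb E\sum_{|j|>n}|\hat f_d(j)|^2\le\sum_{i>n}\beta_{d,i}.$$
By (3), the $f_d$ are tight in $L^2$ of the circle. We may assume that they converge in law to some $f\ge0$. Uniform integrability gives $\mathbb E\langle f\rangle=1$. By Fatou's lemma and (3), the Fourier coefficients of $f$ almost surely decay exponentially. So $f$ is real analytic, and either $f\equiv0$ or $f>0$ almost everywhere. Put $\pi_0=\Pr(f\equiv0)<1$.

**(3) A zero–one law.** Let $G$ take values in $[0,1]$ and have Hermite components $G_i$. Since $\langle\cos^ia\rangle\le1/2$ for $i\ge1$,
$$\operatorname{Var}\langle G(X\cos a+Y\sin a)\rangle=\sum_{i\ge1}\|G_i\|_2^2\langle\cos^ia\rangle\le\tfrac12\,\mathbb EG\,(1-\mathbb EG).$$
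Take $G=e^{-\lambda L_d}$, let $d\to\infty$, and then let $\lambda\to\infty$. Since $\langle e^{-\lambda f}\rangle\to1_{\{f\equiv0\}}$, we get $\pi_0(1-\pi_0)\le\frac12\pi_0(1-\pi_0)$. Hence $\pi_0=0$, that is, $\lim_\lambda\lim_d\mathbb Ee^{-\lambda L_d}=0$.

The inequality $1\le e^{-x}+x$ gives $\Pr(E_d)\le\mathbb Ee^{-\lambda L_d}+\lambda\mathbb E[L_d1_{E_d}]$, which finishes the proof. ∎

## Appendix D. Proof of Theorem 4

### D.1 The second moment

Let $U,U'$ be independent planted rotations. Then $Q=U^\top U'$ is uniform on $SO(d)$, and $P=(Q_{ij}^2)$ is doubly stochastic. Let $\mathcal C_l$ fix the first $k_l$ coordinates of $\mathbb R^d$ and replace the others by their average. Put
$$\Pi_l=\mathcal C_l-\mathbf 1\mathbf 1^\top/d,\qquad \Omega_l=\Pi_lP\Pi_l,\qquad\tau_l=k_l^2/N\le2,\qquad\rho=1-e^{-\Lambda}.$$
We drop the index $l$ when it is fixed.

The range of $\mathsf P_U$ is $\{U\operatorname{diag}(y)U^\top:y=\Pi y\}$. So the cosines of the principal angles between the ranges of $\mathsf P_U$ and $\mathsf P_{U'}$ are the singular values of $\Omega$ on the range of $\Pi$. As $V$ is irreducible, $\mathbb E\mathsf P_U=tI$. Hence $\mathbb E\|\Omega\|_F^2=\mathbb E\operatorname{tr}\mathsf P_U\mathsf P_{U'}=\tau$.

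Gaussian integration shows that the likelihood ratios of $\mathcal N(0,I+\Upsilon)$ and $\mathcal N(0,I+\Upsilon')$, evaluated at $\varrho$-correlated inputs, have expected product $\det(I-\varrho^2\Upsilon\Upsilon')^{-1/2}$ when $\|\Upsilon\|,\|\Upsilon'\|<1$. Put $z=\alpha^2\varrho^2$. Splitting $V$ into the principal planes of the two projections gives
$$\det\big(I-z(tI-\mathsf P_U)(tI-\mathsf P_{U'})\big)=(1-zt^2)^{N-2k_l}(1+zt(1-t))^{2k_l}\det(I-r\Omega^\top\Omega),$$
where $r=z/(1+zt(1-t))^2$.

For complex $|\varrho|^2\le2$, we have $r=\varrho^2+O(1/d)$, and the logarithm of the first two factors is $r\tau+O(1/d)$. As $m\le d$, it follows that $\Psi_d(\varrho)=\mathbb E\,\mathcal I(\varrho)$ on $[0,1]$, with
$$\log\mathcal I(\varrho)=\frac12\sum_l\big[-\log\det(I-r_l\Omega_l^\top\Omega_l)-r_l\tau_l\big]+O(1).\tag{4}$$
The error term is deterministic, and is holomorphic and bounded on $|\varrho|^2<2$.

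For $\varrho\in[0,1]$, put $v=\sqrt z(1-t)\le1-\eta^2$. Then
$$1-\sqrt r=\frac{(1-v)(1-t-tv)}{1-t+tv^2}\ge\frac{\eta^2}2,$$
so $r\le\rho^2$. By convexity in $r$,
$$\log\mathcal I(\varrho)\le\frac12\sum_l\max(R_l,0)+C,\qquad R_l:=-\log\det(I-\rho^2\Omega_l^\top\Omega_l)-\tau_l.\tag{5}$$

We now separate light and heavy entries, in the spirit of Friedman et al. (1989). Set
$$\kappa=d^{-1/10},\qquad w=\lceil\kappa^{-3}\rceil,\qquad K=2\lceil\kappa^{-5}\rceil,\qquad\theta=1/(12\Lambda).$$

### D.2 Light entries

Let $\bar P_{ij}=\min(P_{ij},\kappa)$ and $W_l=\Pi_l\bar P\Pi_l$. Let $\chi_l$ be the sum of $\min(\lambda,\lambda^2)$ over the eigenvalues $\lambda$ of $W_l^\top W_l$. Define
$$\Theta=\max_l\Big(\big|\|W_l\|_F^2-\tau_l\big|+\chi_l\Big).$$
The maximum involves at most two distinct quantities.

**Lemma 1** *For $1\le\lambda\le\Lambda^3$, we have $\mathbb Ee^{\lambda d\Theta}\le e^{C\lambda^2}$.*

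*Proof.* Haar measure on $SO(d)$ satisfies a logarithmic Sobolev inequality with constant $C/d$ in the Frobenius metric (Meckes, 2019, Chapter 5). We use three standard consequences (Bobkov and Götze, 1999). For Lipschitz $F$,
$$\operatorname{Var}F\le\tfrac Cd\mathbb E|\nabla F|^2,\qquad \mathbb Ee^{F-\mathbb EF}\le\mathbb Ee^{C|\nabla F|^2/d},\tag{6}$$
$$\mathbb Ee^{\lambda dF^2}\le2e^{2\lambda d\,\mathbb EF^2}\quad\text{if }\lambda\operatorname{Lip}(F)^2\le c_*.\tag{7}$$

We have $\Pr(\bar P\ne P)\le2d^2e^{-\kappa d/2}$. Replacing $P$ by $\bar P$ thus changes the means below by $o(1/d)$.

For distinct columns of $P$, the product $\langle P_j,P_{j'}\rangle$ has mean $1/(d+2)$, and variance $O(d^{-3})$ by (6). Also $\mathbb E|P_j|^4=O(d^{-2})$. Since $\Omega$ is a compression of $P-\mathbf 1\mathbf 1^\top/d$,
$$\mathbb E\chi\le\sum_{j,j'}\mathbb E\big(\langle P_j,P_{j'}\rangle-1/d\big)^2+o(1/d)\le C/d.$$
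By Mirsky's inequality for singular values, $\sqrt\chi$ is $4\sqrt\kappa$-Lipschitz in $Q$. So (7) gives $\mathbb Ee^{2\lambda d\chi}\le e^{C\lambda}$.

Next let $F=\|W\|_F^2$, whose mean is $\tau+o(1/d)$. The projection $\Pi$ has norm at most 2 on $\ell^3$. Hölder's inequality then gives
$$|\nabla F|^2\le16\sum_{i,j} W_{ij}^2\bar P_{ij}\le256F_1^2,\qquad F_1^2:=\sum_{i,j}\bar P_{ij}^3.$$
The function $F_1$ is $3\kappa$-Lipschitz and $\mathbb EF_1^2\le15/d$. By (6) and (7),
$$\mathbb Ee^{\pm2\lambda d(F-\mathbb EF)}\le\mathbb Ee^{C\lambda^2dF_1^2}\le e^{C\lambda^2}.$$
Cauchy–Schwarz completes the proof. ∎

The function $\varphi(\lambda)=\lambda+4\Lambda\min(\lambda,\lambda^2)$ is increasing and $9\Lambda$-Lipschitz on $[0,\infty)$. It satisfies
$$-\log(1-\lambda)\le\varphi(\lambda)\quad(0\le\lambda\le\rho^2),\qquad\operatorname{tr}\varphi(W^\top W)\le\tau+C\Lambda\Theta.\tag{8}$$

### D.3 The determinant with heavy columns

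Call a column of $P$ *heavy* if it has an entry above $\kappa$. Let $H_*$ consist of the heavy columns and the last $w$ columns. Let $s_j$ be the sum of the $K$ largest entries of column $j$, and put
$$\sigma=\sum_{j\in H_*}s_j,\qquad\psi(s)=-\log(1-\rho s).$$
Note that $s/2\le\psi(s)\le\Lambda s$ on $[0,1]$.

If some column is heavy, then $\sigma\ge\kappa$ and $|H_*|\le w+\sigma/\kappa\le C\kappa^{-4}\sigma$. In that case
$$|H_*|/K\le C\kappa\sigma,\qquad K|H_*|\le Cd\kappa\sigma.\tag{9}$$
Put $H_l=H_*$ if $k_l\ge d-w$, and $H_l=H_*\cap[k_l]$ otherwise.

**Lemma 2** *If some column is heavy, then*
$$R_l\le(1-3\theta)\sum_{j\in H_l}\psi(s_j)+C\Lambda(\kappa\sigma+\Theta).$$

*Proof.* Write $H=H_l$ and $J=[d]\setminus H$. A single set subscript on a matrix selects columns.

**(1) Splitting the columns.** Put $\delta_j=1-s_j$. Then $\sum_i\min(P_{ij},\delta_j/K)\ge\delta_j$. Indeed, either $K$ entries are at least $\delta_j/K$, or all entries outside the top $K$ are below it. So we can write $P_H=B+B'$ with $B,B'\ge0$, where column $j$ of $B'$ has sum $\delta_j$ and entries at most $\delta_j/K$. Column $j$ of $B$ has sum $s_j$.

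**(2) The part $B$.** The matrix $G=I-\rho^2B^\top B$ has nonpositive off-diagonal entries, row sums $\gamma_j\ge1-\rho s_j$, and diagonal entries $G_{jj}\ge1-\rho^2s_j^2$.

Gaussian elimination can only increase the remaining row sums and the absolute values of the remaining off-diagonal entries. So the $j$-th pivot is at least $\gamma_j+\sum_{i>j}|G_{ji}|$, as in Price (1951). Eliminate in the opposite order too, and multiply the two bounds. This gives
$$(\det G)^2\ge\prod_j\gamma_jG_{jj}\ge\prod_j(1-\rho s_j)^2(1+\rho s_j).$$
Since $\frac12\log(1+\rho s)\ge s/4\ge3\theta\psi(s)$, we obtain $-\log\det G\le(1-3\theta)\sum_{j\in H}\psi(s_j)$.

**(3) Adding $B'$.** For $v\in[0,1]$, let $B_v=B+vB'$ and $G_v=I-\rho^2B_v^\top B_v$. Entrywise,
$$G_v^{-1}\ge0,\qquad G_v\mathbf 1\ge(1-\rho^2)\mathbf 1+\rho^2(1-v)\delta\ge(1-\rho^2v)\delta.$$
Also $(B'^\top B_v)_{jj'}\le\delta_j/K$. Therefore
$$-\frac{d}{dv}\log\det G_v=2\rho^2\operatorname{tr}(G_v^{-1}B'^\top B_v)\le\frac{2\rho^2}K\mathbf 1^\top G_v^{-1}\delta\le\frac{2\rho^2|H|}{K(1-\rho^2v)}.$$
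Integrating and using (9),
$$-\log\det(I-\rho^2P_H^\top P_H)\le(1-3\theta)\sum_{j\in H}\psi(s_j)+C\Lambda\kappa\sigma.\tag{10}$$

**(4) Eliminating $H$.** The matrix $\tilde P=\mathcal CP\mathcal C$ is doubly stochastic. Put
$$M=\rho^2\tilde P^\top\tilde P=\rho^2(\Omega^\top\Omega+\mathbf 1\mathbf 1^\top/d),\qquad Z=M_{JH}(I-M_{HH})^{-1}M_{HJ}\succeq0.$$
Then
$$(1-\rho^2)\det(I-\rho^2\Omega^\top\Omega)=\det(I-M_{HH})\det(I-M_{JJ}-Z).$$

The coordinates averaged by $\mathcal C$ lie all in $H$ or all in $J$. Hence $\tilde P_H=\mathcal CP_H\mathcal C_{HH}$, whose singular values are at most those of $P_H$. So (10) also bounds $-\log\det(I-M_{HH})$.

As $I-M\succeq(1-\rho^2)I$, all eigenvalues of $M_{JJ}+Z$ are at most $\rho^2$. The factor $1-\rho^2$ on the left absorbs the largest one. By rank-one interlacing, the others are dominated by the eigenvalues of $\Omega_J^\top\Omega_J+Z$. By (8), it remains to show that
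$$\operatorname{tr}\varphi(\Omega_J^\top\Omega_J+Z)\le\tau+C\Lambda(\kappa\sigma+\Theta).\tag{11}$$

**(5) The term $Z$.** The matrix $(I-M_{HH})^{-1}M_{HJ}$ is nonnegative. Its row sums are at most 1, because $M_{HJ}\mathbf 1\le(I-M_{HH})\mathbf 1$. Thus $\operatorname{tr}Z\le\sum_{j\in H}\max_{j'\in J}M_{jj'}$.

Every entry of $\tilde P_J$ is at most $\kappa$: each of its columns comes from a column that is not heavy, or from an average of more than $w$ columns. Moreover, $\mathcal CB\mathcal C_{HH}$ has total mass at most $\sigma$, and $\mathcal CB'\mathcal C_{HH}$ has entries at most $1/K$. Hence
$$\operatorname{tr}Z\le\kappa\sigma+|H|/K\le C\kappa\sigma.$$

**(6) Comparing $\Omega_J$ and $W_J$.** The matrix $P-\bar P$ is nonnegative and supported on the heavy columns. Its row sums are at most 1, and its total mass is at most $\sigma$ because $K\ge1/\kappa$. Replacing $n$ of its columns by their average gives a block with entries at most $1/n$, and so with squared Frobenius norm at most $\sigma/n$. Therefore
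$$\|\Omega_J-W_J\|_F\le\sqrt{\sigma/w}+\sqrt{\sigma/d}\le2\sqrt{\kappa^3\sigma}.$$
The trace norm of $\Omega_J^\top\Omega_J-W_J^\top W_J$ is then at most
$$\kappa^2\|W\|_F^2+C\kappa\sigma\le C(\kappa\sigma+\Theta).$$
The $\ell^1$ distance between two ordered spectra is at most the trace norm of the difference. Now (11) follows from step (5), the Lipschitz bound on $\varphi$, and (8). ∎

### D.4 The probability of heavy columns

Let $\mathcal B=\{b\in\mathbb R_+^d:\sum_{j\in I}b_j\le\nu(|I|)\text{ for all }I\subseteq[d]\}$.

**Lemma 3** *For $b\in\mathcal B$ and a fixed set $I\subseteq[d]$,*
$$\mathbb E\exp\Big(\frac12\sum_{j\in I}b_j\psi(s_j)\Big)\le e^{CK\Lambda|I|}.$$

*Proof.* Let $u$ be uniform on the unit sphere of an $(n+1)$-dimensional subspace. Let $s$ be the sum of its $K$ largest squared coordinates. We claim that $\mathbb E(1-\rho s)^{-n/2}\le e^{CK\Lambda}$.

This is immediate for $n\le2K$. Otherwise, the squared mass of $u$ on $K$ fixed coordinates is at most the squared norm $\beta$ of its projection onto a fixed $K$-dimensional subspace of the given one. Here $\beta\sim\mathrm{Beta}(K/2,(n+1-K)/2)$, so
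$$\mathbb E(1-\rho\beta)^{-n/2}\le e^{\Lambda(K+1)/2}\,\mathbb E(1-\beta)^{-(n-1-K)/2}\le e^{\Lambda(K+1)/2}d^{K/2}.$$
Summing over at most $d^K$ coordinate sets proves the claim.

Reveal the columns of $Q$ in any order. For $i<d$, the $i$-th is conditionally uniform on the sphere of a subspace of dimension $d-i+1$. The lemma follows when $b$ is a permutation of $(d-1,\dots,1,0)$.

Every $b\in\mathcal B$ is weakly majorized by this vector. It is therefore dominated coordinatewise by a convex combination of its permutations (Marshall et al., 2011). Hölder's inequality finishes the proof. ∎

### D.5 Completing the proof

**(A) Some column is heavy.** An index $j\in H_*$ belongs to $H_l$ for $m'_j=m_{\min(j,d-w)}$ values of $l$. The partial sums of $m'$ equal $\mu(i)$ for $i\le d-w$, and exceed it by at most $wd$ afterwards. As $w/d=o(\theta)$, admissibility gives $m'/(1+\theta)\in\mathcal B$. The constant vector $(d-1)/2$ also lies in $\mathcal B$. By convexity,
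$$b:=\frac{1-\theta}{1+\theta}\,m'+\theta\,\frac{d-1}2\,\mathbf 1\in\mathcal B,\qquad(1-\theta)b_j\ge(1-3\theta)m_j'+\frac{\theta d}4.$$

Put $\mathcal Y=\frac12\sum_{j\in H_*}b_j\psi(s_j)-C_1K\Lambda|H_*|$. For a large constant $C_1$, Lemma 3 gives $\mathbb Ee^{\mathcal Y}\le\sum_{I\subseteq[d]}d^{-|I|}\le e$. By (5), (9) and Lemma 2, uniformly for $\varrho\in[0,1]$,
$$\log\mathcal I\le(1-\theta)\mathcal Y-\frac{\theta d\sigma}{16}+Cd\Lambda(\kappa\sigma+\Theta)+C.$$
Now $\Lambda\kappa=o(\theta)$ and $\sigma\ge\kappa$. By Hölder's inequality and Lemma 1, this event contributes to $\Psi_d$ at most
$$Ce^{-\theta d\kappa/32}\big(\mathbb Ee^{Cd\Lambda\Theta/\theta}\big)^\theta\le\exp(-\theta d\kappa/32+C\Lambda^3)\to0.$$

**(B) No column is heavy and $\Theta>1/100$.** Here $\Omega_l=W_l$, so $R_l\le C\Lambda\Theta$ by (8). The contribution is at most
$$Ce^{-d/100}\,\mathbb Ee^{(C\Lambda+1)d\Theta}\to0.$$

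**(C) The remaining event $\mathcal G$.** Here $\Omega_l=W_l$ and $\|\Omega_l\|_{\rm op}^2\le1/10$. So $\mathcal I$ is holomorphic on $|\varrho|^2<2$. Expanding the logarithm in (4) gives $|\log\mathcal I|\le C+Cd\Theta$ there.

By Lemma 1, $\tilde\Psi_d=\mathbb E[\mathcal I1_{\mathcal G}]$ is holomorphic and uniformly bounded on that disc. By (A) and (B), $\Psi_d-\tilde\Psi_d\to0$ uniformly on $[0,1]$. ∎

## Appendix E. Proof of Theorem 5

We sort the columns of an inverse matrix by size, and show that they occupy only $O(\log d)$ polynomial scales.

**(1) A square system.** Put $x=d-k$. Raising each $m_j$, $j\le k$, to at least $x$ preserves admissibility, since $x\le d-j$. It also strengthens the claim, so we assume $m_j\ge x$ for $j\le k$.

Let $n=\binom d2$. Add a variable $z\in\mathbb R^{n-\mu(k)}$, and extend each $a_{ij}$ by that many independent Gaussian coordinates. For a pair $e=\{i<j\}$ and $v=(y,z)$, define
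$$\partial_ev=(y_i-y_j,z),\qquad(Mv)_e=\langle a_e,\partial_ev\rangle.$$
The matrix $M$ is $n\times n$. It suffices to prove that $\|M^{-1}\|\le e^{C\log^2d}$.

We use two counting facts about partitions of $[d]$.

- A partition with $c+1$ blocks separates at least $n-\binom{d-c}2=\nu(c)$ pairs.
- If $y$ is constant on blocks, its value on a block $B$ lies in $\mathbb R^{m_{\max B}}$. The differences among its values on $i+1$ given blocks range over a space of dimension at most $\mu(i)$. To see this, subtract the value on the block with the largest maximum.

Let $F$ be a nonempty set of pairs whose graph on $[d]$ has $c+1$ components. Then
$$\dim\bigcap_{e\in F}\ker\partial_e\le\mu(c)\le\nu(c)\le n-|F|.$$
So the row spaces of the $\partial_e$, $e\in F$, together span dimension at least $|F|$. By Rado's (1942) theorem, this condition lets us choose linearly independent vectors, one from each row space. Thus $\det M$ is a nonzero polynomial, and $M$ is almost surely invertible.

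**(2) Comparing columns of the inverse.** Let $v^e$ be column $e$ of $M^{-1}$. We claim that with probability $1-O(1/d)$,
$$|\partial_{e'}v^e|\le2d^5\,|v^e|/|v^{e'}|\qquad\text{for all }e,e'.\tag{12}$$

Fix $e'$ and condition on the other rows. Let the unit vector $u$ span their kernel. For $e\neq e'$, the equations for $v^e$ from those rows have solution set $v_0+\mathbb Ru$, with $v_0\perp u$. Put $\alpha=\langle a_{e'},\partial_{e'}u\rangle$ and $\beta=\langle a_{e'},\partial_{e'}v_0\rangle$. Then
$$v^{e'}=u/\alpha,\qquad v^e=v_0-(\beta/\alpha)u.$$
Except with probability $2d^{-5}$, we have $|\partial_{e'}u|\le d^5|\alpha|$ and $|\partial_{e'}v_0|\le d^5|\beta|$. Hence $|\partial_{e'}v^e|\le2d^5|\beta|$, while $|v^e|/|v^{e'}|\ge|\beta|$. The bound on $\partial_{e'}u$ also covers $e=e'$. A union bound proves (12).

For $j\le k$, let $\mathcal A_j$ be the $x\times m_j$ matrix whose rows are the first $m_j$ coordinates of $a_{ji}$, $i>k$. With probability $1-O(1/d)$, all $|a_e|\le d^2$, and every $\mathcal A_j$ has smallest singular value at least $d^{-4}$. The latter follows by bounding the distance of each row from the span of the others. The rest of the proof is deterministic.

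**(3) A chain of partitions.** Let $D=d^{C_0}$ for a large constant $C_0$. The constants $C$ in this step do not depend on $C_0$. For $t\ge1$, put
$$F_t=\{e:|v^e|\ge D^t\}.$$
Let $t_*$ be the last $t$ with $F_t\ne\varnothing$. If there is none, we are done. We must show that $t_*=O(\log d)$.

Let $\mathcal P_t$ be the partition into components of the graph formed by $F_t$ and all pairs in $\{k+1,\dots,d\}$. Write $c_t+1$ for its number of blocks, so $c_1\le c_2\le\dots\le k$.

Fix $t$ with $2\le t\le t_*$. For $v=(y,z)$, let $\hat v=(\hat y,0)$, where $\hat y$ equals $y_{\max B}$ on each block $B$ of $\mathcal P_t$. Applying (12) along paths gives
$$|v^e-\hat v^e|\le d^C|v^e|D^{-t}.\tag{13}$$
This has three consequences.

*(a) The union of any $i+1$ blocks of $\mathcal P_t$ contains at most $\mu(i)$ pairs outside $F_{t-1}$.*

Let $E$ be the set of these pairs. By (13), the matrix $((M\hat v^e)_{e'})_{e,e'\in E}$ is within $d^C/D<1$ of the identity in operator norm. So it has rank $|E|$. By the second counting fact, its rank is at most $\mu(i)$.

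*(b) At most $\mu(c_t)-xc_t$ pairs within $[k]$ lie outside $F_{t-1}$.*

For such a pair $e$, write $v^e=(y,z)$. The rows $\{j,i\}$ with $i>k$ vanish at $v^e$, and $|z|\le d^C/D$. So each $y_j$, $j\le k$, is within $d^C/D$ of $\ker\mathcal A_j$. On each of the $c_t$ blocks $B\subseteq[k]$, project the value of $\hat y$ onto $\ker\mathcal A_{\max B}$. On the remaining block, $\hat y=0$. The resulting vectors are linearly independent, by the argument in (a). They lie in a space of dimension at most $\mu(c_t)-xc_t$.

*(c) For $t\ge3$, we have $c_{t-2}<c_t$.*

First we show that $F_{t-1}\ne F_t$ for every $t\in[2,t_*]$. Choose $e\in F_t$ with $|v^e|$ minimal. Then (12) gives $|v^e-\hat v^e|\le d^C$. The vector $M\hat v^e$ vanishes on $F_t$, and its other entries are at most $d^C$ in absolute value. Expanding $\hat v^e$ in the columns of $M^{-1}$ yields
$$D^t\le|v^e|\le d^C\Big(1+\max_{e'\notin F_t}|v^{e'}|\Big).$$
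So some $e'\notin F_t$ lies in $F_{t-1}$.

Applied at $t-1$, this gives a pair in $F_{t-2}\setminus F_{t-1}$. By (a) with $i=0$, it joins two different blocks of $\mathcal P_t$. This proves (c).

**(4) The chain is short.** Let $4\le t<t_*$. Put $c=c_t$, $c'=c_{t-1}\ge1$ and $\Delta=c_{t+1}-c_{t-1}$. We claim that
$$\Delta\ge\tfrac14\operatorname{dist}(c,\{g,k\})-1.\tag{14}$$

*Case $c\ge g$.* On $[g,k]$, the function $\nu-\mu$ is a quadratic with leading coefficient $-1/2$, and it is nonnegative at both ends. Hence $\nu(c)-\mu(c)\ge(c-g)(k-c)/2$.

The restriction of $\mathcal P_{t-1}$ to $[k]$ has at least $c'$ blocks. It therefore separates at least $\nu(c'-1)-x(c'-1)$ pairs, all outside $F_{t-1}$. By (b),
$$\tfrac12(c-g)(k-c)\le\nu(c)-\mu(c)\le\sum_{j=c'}^c(k-j)\le(\Delta+1)(k-c+\Delta).$$
So either $\Delta\ge k-c$ or $\Delta+1\ge(c-g)/4$.

*Case $c<g$.* Let $n_0$ be the size of a largest block of $\mathcal P_t$. Applying (a) at $t+1$ to all blocks gives
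$$\binom{d-c_{t+1}}2\le|F_t|\le\frac{n_0(d-c-1)}2.$$
Hence $n_0\ge d-c-2(c_{t+1}-c)$.

Inside each block of $\mathcal P_{t-1}$, choose one block of $\mathcal P_t$, making sure that one of size $n_0$ is chosen. Pairs joining different chosen blocks lie outside $F_{t-1}$. By (a),
$$c'n_0+\binom{c'}2\le\mu(c')=\frac{c'\mu(g)}g\le c'\Big(d-\frac{g+1}2\Big).$$
Thus $n_0\le d-(g+c')/2$. Comparing the two bounds on $n_0$ gives
$$g-c\le(c-c')+4(c_{t+1}-c)\le4\Delta.$$
This proves (14).

The integers at distance between $2^i$ and $2^{i+1}$ from $\{g,k\}$ lie in four intervals of length $2^i$. By (c) and (14), the nondecreasing sequence $c_t$ spends $O(1)$ steps in each of them, and $O(1)$ steps at $g$ and at $k$. Hence $t_*=O(\log d)$, and
$$\|M^{-1}\|\le\sqrt n\,D^{t_*+1}\le e^{C\log^2d}.\qquad∎$$
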